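# ON THE EXACT RANGE OF THE LIFTING THEOREM FOR QUADRATIC BOOLEAN AND CUT POLYTOPES

Claude

*Autonomous unpublished manuscript*

We extend the lifting theorem for the quadratic boolean problem polytope to cut polytopes of arbitrary graphs. We give a necessary and sufficient condition on the neighbourhood of a new node for zero-lifting to preserve all nontrivial facets, whatever the rest of the graph may be. The condition is strictly weaker than De Simone's sufficient condition. We also construct nontrivial tight correlation Bell inequalities which are no longer tight when marginals are included.

## I. Introduction

Let $G=(V,E)$ be a finite simple graph. Its *cut polytope* is

$$\mathrm{CUT}(G)=\operatorname{conv}\{(x_ix_j)_{ij\in E}\mid x\in\{-1,1\}^V\}.$$

Optimizing a quadratic form $\sum_{ij\in E}a_{ij}x_ix_j$ over $\{-1,1\}^V$ is a linear program over this polytope. For the complete graph on $\{0,1,\dots,n\}$, the substitution $y_{ii}=x_0x_i$, $y_{ij}=x_ix_j$ identifies it with the quadratic boolean problem polytope $\mathrm{CH}(M_n)$ studied by Isachenko [9]; see also [4].

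Denote by $Q(G)$ the space of functions on $\{-1,1\}^V$ with basis $1$ and $x_ix_j$, $ij\in E$. For the complete graph on $V$ we write $Q(V)$. Valid inequalities for $\mathrm{CUT}(G)$ are the nonnegative functions $f\in Q(G)$. The zeros of such a function are its *roots*, and they form the set $Z(f)$. The codimension of the corresponding face equals the dimension of

$$I_G(f)=\{g\in Q(G)\mid g=0\text{ on }Z(f)\}.$$

Accordingly, we call a nonconstant nonnegative $f\in Q(G)$ a *facet* if $I_G(f)=\mathbb Rf$. A facet is *trivial* if it is a positive multiple of some $1\pm x_ix_j$.

For $S\subseteq V$, let $G+S$ be obtained from $G$ by adding a node $w$ with neighbourhood $S$. A *lifting* of $f$ is a function $f+x_wL$, where $L$ is a linear form in the variables $x_i$, $i\in S$. The choice $L=0$ is the *zero-lifting*. In this language Theorem 3.1 of [9] reads as follows.

PROPOSITION 1.1. *Let $G$ be complete with at least three nodes, and let $f$ be a facet of $\mathrm{CUT}(G)$. A lifting $f+x_wL$ is a facet of $\mathrm{CUT}(G+V)$ exactly when $L=0$.*

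Zero-lifting for complete graphs is also due to Deza and to Deza and Laurent (see [6, Theorem 26.5.1]), and Padberg [10] treats the boolean quadric polytope. The most general result known to us is that of De Simone [5], which we quote from [2, Theorem 2].

PROPOSITION 1.2. *Suppose that some node $u$ of $G$ is adjacent to every node of $S\setminus\{u\}$. Then every nontrivial facet of $\mathrm{CUT}(G)$ is a facet of $\mathrm{CUT}(G+S)$.*

This hypothesis is local: it can be read off from an induced subgraph $K$ containing $S$, and the rest of $G$ plays no part. Our main result, Theorem 4.1, determines all pairs $(K,S)$ for which the conclusion of Proposition 1.1 holds for every nontrivial facet of every graph containing $K$ as an induced subgraph.

To state the answer, call a node outside a set $T$ a *common neighbour* of $T$ if it is adjacent to all nodes of $T$. Write $\overline K[T]$ for the complement of the induced subgraph $K[T]$. An isolated node counts as a bipartite component. For $|S|\geqslant6$ the necessary and sufficient condition is:

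$(*)$ *either $S$ has a common neighbour in $K$, or $\overline K[S]$ has a bipartite component and every two nonadjacent nodes of $S$ have a common neighbour in $K$.*

For $|S|\leqslant5$ this condition is still sufficient, and Theorem 4.1 also gives the remaining good cases. Proposition 1.2 covers the first alternative of $(*)$ and the case where the bipartite component is a single node.

Necessity means that, when the criterion fails, some graph containing $K$ has a nontrivial facet whose zero-lifting is not a facet. We do not claim that $K$ itself has one. We know of no earlier example of a nontrivial facet lost under the addition of a node.

Section II reduces lifting to linear relations among the roots. Section III constructs facets whose roots have a prescribed projection. Section IV contains the lifting theorem. Section V deals with complete bipartite graphs, which arise in the theory of Bell inequalities [1]. For background on cut polytopes we refer to [3, 6].

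## II. Liftings and linear relations

Let $f$ be a facet of $\mathrm{CUT}(G)$. Its constant term is its mean value and is therefore positive. This gives the first of the following two facts; the second follows from the definition of a facet.

(F1) A function in $Q(G)$ with zero constant term which vanishes on $Z(f)$ is zero.

(F2) If $ij\in E$ and $x_ix_j$ is constant on $Z(f)$, then $f$ is trivial.

For $S\subseteq V$, let $\Lambda(f,S)$ be the space of linear forms in $x_i$, $i\in S$, which vanish on $Z(f)$. The next statement is a version of the usual rank argument for lifting (compare [6, Section 26.5]).

PROPOSITION 2.1. *Let $G$ be an induced subgraph of $H$, and let $f$ be a facet of $\mathrm{CUT}(G)$. For a node $w$ of $H$ outside $V$, let $S_w$ be its set of neighbours in $V$. Then $f$ defines a face of $\mathrm{CUT}(H)$ of codimension*

$$1+\sum_{w\notin V}\dim\Lambda(f,S_w).$$

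*Proof.* Write $g\in Q(H)$ as

$$g=g_0+\sum_w x_wL_w+\sum_{ww'}a_{ww'}x_wx_{w'},$$

where $g_0\in Q(G)$, the nodes $w,w'$ lie outside $V$, and $L_w$ is a linear form on $S_w$. The new variables are unrestricted on the roots of $f$. Hence $g\in I_H(f)$ if and only if $g_0\in\mathbb Rf$, every $L_w$ lies in $\Lambda(f,S_w)$, and every $a_{ww'}$ is zero. ∎

PROPOSITION 2.2. *Let $f$ be a facet of $\mathrm{CUT}(G)$, and let $P$ be the set of linear forms $L$ on $S$ with $|L|\leqslant f$ on $\{-1,1\}^V$. Then $P$ is a polytope, symmetric about $0$, whose linear span is $\Lambda(f,S)$. The lifting $f+x_wL$ is a facet of $\mathrm{CUT}(G+S)$ if and only if $L$ is a vertex of $P$.*

*Proof.* Clearly $P$ is a symmetric polytope contained in $\Lambda(f,S)$. It contains a small positive multiple of each element of that space.

The nonnegative functions in $I_{G+S}(f)$ form a face of the cone of valid inequalities. By the preceding proof this face is

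$$\{\lambda(f+x_wL)\mid\lambda\geqslant0,\ L\in P\},$$

and it contains every valid lifting. The facets of a full-dimensional polytope are the extreme rays of its cone of valid inequalities. The extreme rays in the displayed face correspond to the vertices of $P$. ∎

Thus, if $\Lambda(f,S)=0$, the zero-lifting is a facet and no other lifting is. If $\Lambda(f,S)\ne0$, the zero-lifting is not a facet and at least two other liftings are.

## III. Facets with prescribed roots

We start from the half-cube and the cross-polytope, the Delaunay cells of the root lattice $D_d$. Dutour [7] stacked these cells to obtain extreme Delaunay polytopes, and Proposition 3.1 is a variant of his idea. We then replace integer variables by sums of boolean variables, in the spirit of node splitting [6].

Let $d\geqslant5$. Let $D$ be the set of vectors $\xi=(\xi_0,\dots,\xi_{d-1})\in\mathbb Z^d$ with even coordinate sum, and let $W=\{(\pm1,0),(0,\pm1)\}$. For $\xi\in D$ and $(\sigma,\tau)\in W$ put

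$$h(\xi,\sigma,\tau)=\sum_i\xi_i^2-\sigma\sum_i\xi_i-2\tau\xi_0 .$$

If $\tau=0$, then $h=\sum_i\xi_i(\xi_i-\sigma)$. If $\sigma=0$, then $h=\|\xi-\tau e_0\|^2-1$, and $\tau e_0\notin D$. So $h\geqslant0$ on $D\times W$. Its zero set $\Omega$ consists of the points

$$(\xi,\sigma,0),\quad \sigma=\pm1,\ \xi\in\{0,\sigma\}^d\cap D,$$

$$(\tau e_0\pm e_i,0,\tau),\quad\tau=\pm1,\ 0\leqslant i<d .$$

PROPOSITION 3.1. *The set $\Omega$ spans $\mathbb R^{d+2}$. A quadratic form in $(\xi,\sigma,\tau)$ which takes a constant value $\kappa$ on $\Omega$ agrees on $D\times W$ with $\lambda h+\kappa$ for some real $\lambda$.*

*Proof.* The points $(0,1,0)$, $(0,0,1)$ and $(e_i+e_j,1,0)$, $i\ne j$, belong to $\Omega$ and span the space.

On $W$ we have $\sigma^2+\tau^2=1$ and $\sigma\tau=0$. We may therefore assume that $\kappa=0$ and that the form has no term $\sigma\tau$. Evaluation at $(0,1,0)$ and $(0,0,1)$ shows that it has no terms $\sigma^2,\tau^2$. So it equals

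$$\sum_{i\leqslant j}a_{ij}\xi_i\xi_j+\sigma\sum_i\alpha_i\xi_i+\tau\sum_i\beta_i\xi_i .$$

Put $\delta_i=a_{ii}+\alpha_i$ and take $\sigma=1$. The $0/1$ vectors with two ones give $a_{ij}=-\delta_i-\delta_j$ for $i<j$. Those with four ones then show that any four of the $\delta_i$ sum to zero. Since $d\geqslant5$, all $\delta_i$ vanish. Hence $\alpha_i=-a_{ii}$, and $a_{ij}=0$ for $i<j$.

Now take $\tau=1$. The vector $2e_0$ gives $\beta_0=-2a_{00}$. For $i\geqslant1$ the vectors $e_0\pm e_i$ give $\beta_i=0$ and $a_{ii}=a_{00}$. The form is therefore $a_{00}h$. ∎

PROPOSITION 3.2. *Let $T$ be a finite set with $|T|\geqslant2$, let $L_1,\dots,L_k$ be integral linear forms in $y=(y_i)_{i\in T}$, and suppose that*

$$R=\{y\in\{-1,1\}^T\mid L_1(y)=\dots=L_k(y)=0\}$$

*is nonempty. Then there are a set $X$ of new nodes, with variables $x_a$, and a nonnegative $f\in Q(T\cup X)$ with the following properties.*

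(i) *The projection of $Z(f)$ to $T$ is $R$.*

(ii) *The function $f$ has no term $y_iy_j$, $i\neq j$. Each $x_a$ occurs in a product with at most one $y_i$, and each $y_i$ occurs in a product with some $x_a$.*

(iii) *Every $g\in Q(T\cup X)$ vanishing on $Z(f)$ can be written as*

$$g=\lambda f+\sum_{a\in X}x_a\ell_a(y)+g_0(y),\tag{1}$$

*where the linear forms $\ell_a$ and the function $g_0\in Q(T)$ vanish on $R$.*

*Proof.* Put $d=2|T|+k+1$. Choose an integer $\rho\geqslant d$ which exceeds the sum of the absolute values of the coefficients of each $L_j$, and put $M=2\rho+3$. The set $X$ consists of:

- two nodes with variables $z,z'$;
- $k+1$ blocks of $2\rho+4$ nodes each, whose variables have half-sums $v_0,\dots,v_k$;
- for each $i\in T$, two blocks of $2M+6$ nodes each, whose variables have half-sums $u_i^+,u_i^-$.

All these half-sums are integers. Put $\sigma=(z+z')/2$ and $\tau=(z-z')/2$, so that $(\sigma,\tau)\in W$. Let $\xi$ be the vector with the $d$ coordinates

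$$\begin{gathered}\xi_i^+=u_i^+-My_i,\qquad \xi_i^-=u_i^-+My_i\qquad(i\in T),\\ \eta_j=v_j-L_j(u^+)\qquad(1\leqslant j\leqslant k),\\ \xi_0=2v_0-\sum_i(u_i^++u_i^-)-\sum_j\eta_j .\end{gathered}\tag{2}$$

Their sum is $2v_0$, so $\xi\in D$. Write $\omega=(\xi,\sigma,\tau)$. The passage from $(u^+,u^-,v,z,z',y)$ to $(\omega,y)$ is an invertible linear change of real variables. Define

$$f=h(\omega)=\|\xi\|^2-2\sigma v_0-2\tau\xi_0 .$$

This is a nonnegative element of $Q(T\cup X)$. The variable $y_i$ enters only through $(\xi_i^+)^2+(\xi_i^-)^2$, which proves (ii).

At a root we have $\omega\in\Omega$, so all coordinates of $\xi$ other than $\xi_0$ lie in $\{0,\pm1\}$. Consequently

$$M|L_j(y)|=|v_j-\eta_j-L_j(\xi^+)|\leqslant(\rho+2)+\rho<M,$$

and $y\in R$.

Conversely, let $(\omega,y)\in\Omega\times R$. Solving (2) gives integers with $|u_i^\pm|\leqslant M+1$, $|v_0|\leqslant d/2$ and $|v_j|=|\eta_j+L_j(\xi^+)|\leqslant\rho$ for $j\geqslant 1$. The blocks can realize these half-sums, and in doing so each block has at least two entries of each sign. Thus the roots map onto $\Omega\times R$, and (i) follows.

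For (iii), let $\Lambda$ be the space of linear forms in $y$ vanishing on $R$, and fix a complementary subspace $\Lambda'$. Let $J$ be the space of functions (1) with $\lambda=0$; these vanish on $Z(f)$. After subtracting an element of $J$ from $g$, we may assume that its mixed terms are $\sum_a x_am_a(y)$ with all $m_a\in\Lambda'$.

We claim that $g$ is now invariant under permutations within the blocks. Let $a,b$ lie in one block. Exchanging $x_a$ and $x_b$ changes $g$ by $(x_a-x_b)\ell$, where $\ell$ is a linear form in the remaining variables whose $y$-part lies in $\Lambda'$. The exchange preserves $Z(f)$, so $\ell$ vanishes on all roots with $x_a=-x_b$.

Such roots exist over every point of $\Omega\times R$. In each of them, every block still contains both signs after $a,b$ are removed, and these remaining entries may be permuted freely. Hence the coefficients of $\ell$ are constant on each block with $a,b$ removed. As $x_a+x_b=0$ on the roots under consideration, we may regard $\ell$ as a linear form in $(u^+,u^-,v,z,z',y)$.

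In the new variables this form is $\ell_1(\omega)+\ell_2(y)$, and it vanishes on $\Omega\times R$. Since $R=-R$ and $\Omega$ spans, we get $\ell_1=0$ and $\ell_2\in\Lambda$. Thus $\ell=\ell_2\in\Lambda\cap\Lambda'=0$, which proves the claim.

It follows that $g$ is a quadratic form in the half-sums and $z,z',y$, a constant being absorbed by means of $\sigma^2+\tau^2=1$. Write

$$g=q(\omega)+B(\omega,y)+r(y),$$

with $q,r$ quadratic and $B$ bilinear. Replacing $y$ by $-y$ shows that $B$ vanishes on $\Omega\times R$. As $\Omega$ spans, the coefficient of each coordinate of $\omega$ in $B$ belongs to $\Lambda$. These coordinates are linear forms in $(x,y)$, so $B\in J$.

Finally, $q(\omega)+r(y)=0$ on $\Omega\times R$. Hence $q=\kappa$ on $\Omega$ and $r=-\kappa$ on $R$ for some constant $\kappa$. Proposition 3.1 gives $g=\lambda f+B+(r+\kappa)$, and $r+\kappa\in J$. ∎

THEOREM 3.1. *Let $K$ be a graph with at least one node, and let $R\subseteq\{-1,1\}^{V(K)}$ satisfy $R=-R$. Suppose that no nonzero function in $Q(K)$ vanishes on $R$. Then there are a graph $G$ containing $K$ as an induced subgraph and a nontrivial facet of $\mathrm{CUT}(G)$ whose roots project exactly onto $R$.*

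*Proof.* The set $R$ is nonempty; write $R=\{\pm r^1,\dots,\pm r^p\}$. Enlarge $V(K)$ to a set $T$ by adding nodes with variables $s_0,\dots,s_p$, and consider the equations

$$\sum_{j=1}^p(s_j+s_0)=2s_0,\qquad \sum_{j=1}^p(s_j+s_0)r^j_i=2y_i\quad(i\in V(K)).$$

For $\pm1$ variables, the first equation says that $s_j=s_0$ for exactly one $j\geqslant1$. The others then say that $y=s_0r^j$. So the solutions project onto $R$.

Apply Proposition 3.2 to this system. Let $G$ have node set $T\cup X$, and let its edges be those of $K$ together with the pairs occurring in $f$. By (ii), $K$ is an induced subgraph of $G$.

Let $g\in I_G(f)$ be written as in (1). Since $g-\lambda f\in Q(G)$, each $\ell_a$ involves at most one variable. It vanishes at a $\pm1$ vector, so it is zero. Also, $g_0$ belongs to $Q(K)$ and vanishes on $R$, so it is zero. Thus $f$ is a facet, and it is nontrivial by (ii). ∎

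The hypothesis on $R$ cannot be weakened for facets outside $Q(K)$. Indeed, a nonzero function in $Q(K)$ vanishing on the roots of a facet must be proportional to that facet.

## IV. The lifting theorem

Call a set $T\subseteq V(K)$ an *obstruction* of $K$ if it has no common neighbour in $K$ and one of the following holds:

(O1) $T$ consists of two nonadjacent nodes;

(O2) $|T|=5$ and $K[T]$ has at most three edges;

(O3) $|T|=4$ or $|T|\geqslant6$, and $\overline K[T]$ has no bipartite component.

PROPOSITION 4.1. *Let $f$ be a nontrivial facet of $\mathrm{CUT}(G)$, and let $L=\sum_{i\in T}c_ix_i$ be a nonzero element of $\Lambda(f,V)$ whose support $T$ is minimal under inclusion. Then $T$ is an obstruction of $G$.*

*Proof.* A common neighbour $u$ of $T$ would give the function $x_uL\in Q(G)$, contrary to (F1). Clearly $|T|\geqslant2$. If $T=\{i,j\}$, then $x_ix_j$ is constant on $Z(f)$, and (F2) gives (O1).

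Assume that $|T|\geqslant3$, and let $R$ be the projection of $Z(f)$ to $T$. We use two observations.

(A) For distinct $i,j\in T$, the product $x_ix_j$ is not constant on $Z(f)$. This follows from the minimality of $T$.

(B) The function $f$ depends on every $x_i$, $i\in T$. Otherwise a change of sign of $x_i$ would preserve the roots but alter $L$.

*Case $|T|=3$.* The set $R$ lies in a plane, so it lies in the span of two of its elements $r,r'$. Two of the three numbers $r_ir'_i$ coincide, say those for $i$ and $j$. Then $r_ir_j=r'_ir'_j=\varepsilon$, and $x_i-\varepsilon x_j$ vanishes on $R$. This contradicts (A), so the case does not occur.

*Case $|T|=5$.* We first show that $L$ has at most four pairs $\pm x$ of zeros in $\{-1,1\}^T$. For this count we may take all $c_i$ positive. The zeros correspond to the subsets carrying half of the total weight. These form an antichain closed under complementation.

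If the antichain contains a singleton $\{i\}$, there is only one complementary pair, since any other pair has a member properly containing $\{i\}$. Otherwise every pair has a member with two elements. Any two such members intersect, because neither lies in the complement of the other. So they form a star or a triangle, and there are at most four of them.

Suppose that $G[T]$ has $e\geqslant4$ edges. The functions in $Q(G[T])$ are even, so those vanishing on $R$ form a space of dimension at least $(e+1)-4$. All of them are multiples of $f$. Hence $e=4$ and $f\in Q(G[T])$.

By (B), all five variables occur in the at most four nonconstant terms of $f$. Some variable $x_j$ therefore occurs in exactly one term $ax_ix_j$. A root minimizes $f$, so $ax_ix_j=-|a|$ at every root. This contradicts (A), and (O2) follows.

*Case $|T|=4$ or $|T|\geqslant6$.* Suppose that $\overline G[T]$ has a bipartite component with colour classes $A,B$. One class is empty only if the other is a single node. Put $C=T\setminus(A\cup B)$ and split $L=L_A+L_B+L_C$ accordingly. In $G$, the sets $A$ and $B$ are cliques, and every node of $C$ is adjacent to all of $A\cup B$. Therefore

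$$(L_A-L_B)L=L_A^2-L_B^2+(L_A-L_B)L_C$$

belongs to $I_G(f)$. It is nonzero, since either $C\ne\emptyset$ or one of $A,B$ has at least two nodes. After scaling $f$, and exchanging $A$ and $B$ if necessary, we have $f=(L_A-L_B)L$.

Let $\alpha=\min|L_A|$, $\beta=\max|L_B|$ and $\gamma=\max|L_C|$, taken over $\pm1$ vectors. We have $\alpha+\beta>0$, because either $B\neq\emptyset$ or $A$ is a single node. At a point with $L_A=\alpha$, $L_B=-\beta$, $L_C=-\gamma$, the value of $f$ is $(\alpha+\beta)(\alpha-\beta-\gamma)$. Hence $\alpha\geqslant\beta+\gamma$. At every root, then,

$$\alpha\leqslant|L_A|=|L_B+L_C|\leqslant\beta+\gamma\leqslant\alpha .$$

So at every root all terms $c_ix_i$, $i\in B\cup C$, have the same sign. By (A), $|B\cup C|\leqslant1$. It follows that $|A|\geqslant3$, whence $B=\{j\}$ for some $j$ and $C=\emptyset$. But now $f=L_A^2-c_j^2$ does not depend on $x_j$, contrary to (B). This proves (O3). ∎

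PROPOSITION 4.2. *Let $T$ be an obstruction of $K$. There is an integral linear form $L$ with support $T$ whose zero set $R_T\subseteq\{-1,1\}^T$ has the following properties.*

(i) *Every linear form on $T$ vanishing on $R_T$ is a multiple of $L$.*

(ii) *No nonzero function in $Q(K[T])$ vanishes on $R_T$.*

*If $|T|=6$, one can take $L=\sum_{i\in T}y_i$.*

*Proof.* For $T=\{1,2\}$ take $L=y_1-y_2$. Here $Q(K[T])$ contains only constants, and both assertions are clear.

For $T=\{1,2,3,4\}$ take $L=y_1+y_2+y_3+y_4$. The zeros

$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1)$$

are linearly independent, which gives (i). The graph $\overline K[T]$ is connected and contains a triangle. After renumbering, the edges of $K[T]$ are therefore among $12,13$. The functions $1,y_1y_2,y_1y_3$ are linearly independent on the three displayed points, which gives (ii).

For $T=\{0,\dots,4\}$ take $L=2y_0+y_1+\dots+y_4$. For $1\leqslant k\leqslant4$, let $y^{(k)}$ have entries $1$ in positions $0,k$ and $-1$ elsewhere. These four zeros are linearly independent, which gives (i). If $\delta_k$ is the indicator of $y^{(k)}$, then on these four points

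$$y_0y_i=2\delta_i-1,\qquad y_iy_j=1-2\delta_i-2\delta_j\qquad(i,j\geqslant1,\ i\ne j).$$

We may number $T$ so that the edges of $K[T]$ lie in one of

$$\{12,13,23\},\quad\{01,02,03\},\quad\{01,12,23\},\quad\{01,23,34\}.$$

In the first three cases, the constant $1$ and the three edge monomials have the same span as $1,\delta_1,\delta_2,\delta_3$. In the last case they have the same span as $1,\delta_1,\delta_2+\delta_3,\delta_3+\delta_4$. Both spans have dimension four, which gives (ii).

Finally, let $T=\{0,\dots,n\}$ with $n\geqslant5$, and take

$$L=\sum_i c_iy_i=(n-4)y_0+y_1+\dots+y_n .$$

Up to sign, its zeros are the $\binom n2$ vectors with $y_0=-1$ and exactly two further entries $-1$. A form $\sum_{i\geqslant1}m_iy_i$ vanishing on them has all sums $m_i+m_j$ equal. Its coefficients then have a common value $m$, and $(n-4)m=0$. This proves (i).

The functions $(y_0+y_i)(y_0+y_j)/4$, $1\leqslant i<j\leqslant n$, restrict to the indicators of these $\binom n2$ vectors. So the functions in $Q(T)$ vanishing on $R_T$ form a space of dimension

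$$1+\binom{n+1}2-\binom n2=n+1 .$$

This space contains the products $L\cdot\sum_i\mu_ic_iy_i$, in which $y_iy_j$ has the coefficient $c_ic_j(\mu_i+\mu_j)$. Such a product is zero only for $\mu=0$, so the products fill the space.

If one of them lies in $Q(K[T])$, then $\mu_i=-\mu_j$ along every edge of $\overline K[T]$. Each component of this graph contains an odd cycle, so $\mu=0$. This proves (ii). ∎

THEOREM 4.1. *Let $K$ be a graph and $S\subseteq V(K)$. The following are equivalent.*

(a) *For every graph $G$ containing $K$ as an induced subgraph and every nontrivial facet $f$ of $\mathrm{CUT}(G)$, a lifting $f+x_wL$ is a facet of $\mathrm{CUT}(G+S)$ if and only if $L=0$.*

(b) *For all such $G$ and $f$, the zero-lifting of $f$ is a facet of $\mathrm{CUT}(G+S)$.*

(c) *The set $S$ contains no obstruction of $K$.*

*Condition $(*)$ implies these statements for every $S$, and it is equivalent to them when $|S|\geqslant6$.*

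*Proof.* By Proposition 2.2, both (a) and (b) say that $\Lambda(f,S)=0$ for all $G$ and $f$ in question.

Suppose that $\Lambda(f,S)\ne0$ for some such $G$ and $f$. Proposition 4.1 gives an obstruction $T\subseteq S$ of $G$. Since $K$ is an induced subgraph containing $T$, this is also an obstruction of $K$.

Conversely, let $T\subseteq S$ be an obstruction of $K$. Take $L$ and $R_T$ from Proposition 4.2, and put

$$R=R_T\times\{-1,1\}^{V(K)\setminus T}.$$

Let $g\in Q(K)$ vanish on $R$, and expand it in the variables outside $T$ as in Proposition 2.1. The terms with two such variables are zero. For $u\notin T$, the coefficient of $y_u$ is a linear form vanishing on $R_T$, and hence a multiple of $L$. It is zero because $u$ is not adjacent to all of $T$. The remaining part of $g$ lies in $Q(K[T])$ and is zero by Proposition 4.2(ii).

Theorem 3.1 therefore applies to $R$. It gives a graph $G$ and a nontrivial facet $f$ with $0\neq L\in\Lambda(f,S)$. This proves the equivalence of (a), (b) and (c).

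Now assume $(*)$, and suppose that $T\subseteq S$ is an obstruction. A common neighbour of $S$ would be one of $T$, so the second alternative of $(*)$ holds. In particular, $T$ is not of type (O1). Hence $\overline K[T]$ has no bipartite component. For type (O2) this is because $\overline K[T]$ has at least seven edges, whereas a graph on five nodes with a bipartite component has at most six.

It follows that $T$ is disjoint from a bipartite component $C$ of $\overline K[S]$. Any node of $C$ is then a common neighbour of $T$, a contradiction. Thus $(*)$ implies (c).

Finally, if $|S|\geqslant6$ and $(*)$ fails, then either $S$ itself or a pair of its nodes is an obstruction. ∎

Condition $(*)$ is easy to test, so (c) can be checked in polynomial time. Small sets give some good cases outside $(*)$. For example, (c) holds whenever $S$ induces a cycle of length five.

COROLLARY 4.1. *Suppose that $G$ has diameter at most two and that its complement has a bipartite component. Then every nontrivial facet of $\mathrm{CUT}(G)$ is a facet of $\mathrm{CUT}(H)$ for every graph $H$ containing $G$ as an induced subgraph.*

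*Proof.* Condition $(*)$ holds for $K=G$ and $S=V$. So $\Lambda(f,V)=0$ for every nontrivial facet $f$, and Proposition 2.1 applies. ∎

The corollary covers every graph of diameter two whose nodes can be partitioned into two cliques, such as a complete graph on at least four nodes with a perfect matching removed. That graph has no node adjacent to all others, so Proposition 1.2 does not apply to it with $S=V$.

A complete graph with at least three nodes has no trivial facets, by (F1) applied to $x_k(x_i\pm x_j)$. Hence Theorem 4.1 contains Proposition 1.1 as well as Proposition 1.2.

We next show that the loss of dimension can be as large as Proposition 2.1 permits, and that no analogous local criterion exists for adding an edge.

COROLLARY 4.2. (i) *For every $s\geqslant2$ there are a graph $G$, a set $S$ of $s$ nodes and a nontrivial facet of $\mathrm{CUT}(G)$ whose zero-lifting has codimension $s$ in $\mathrm{CUT}(G+S)$. No larger codimension is possible for $|S|=s$.*

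(ii) *For every graph $K$ with nonadjacent nodes $i,j$, there are a graph $G$ containing $K$ as an induced subgraph and a nontrivial facet of $\mathrm{CUT}(G)$ which ceases to be a facet when the edge $ij$ is added.*

*Proof.* (i) Apply Theorem 3.1 to the edgeless graph on $S$ and $R=\{\pm(1,\dots,1)\}$. Then $\dim\Lambda(f,S)=s-1$. This dimension never exceeds $s-1$, because a facet has a root.

(ii) Choose $|E(K)|+1$ sign vectors giving affinely independent vertices of $\mathrm{CUT}(K)$. Apply Theorem 3.1 to the set $R$ of these vectors and their negatives. By a dimension count, some nonzero function in $Q(K)+\mathbb Ry_iy_j$ vanishes on $R$. It is not a multiple of the constructed facet, which involves nodes outside $K$. ∎

## V. Facets for complete bipartite graphs

Consider two parties with $m$ and $n$ two-valued observables. The facets of $\mathrm{CUT}(K_{m,n})$ are their tight correlation inequalities. Including the marginals amounts to adding a node adjacent to all others, and the facets of $\mathrm{CUT}(K_{1,m,n})$ are the tight Bell inequalities [1]. Linear relations between the optimal strategies of the two parties were used in [8] to bound the dimensions of faces without quantum violation.

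The proof below uses edge subdivision [3] in the form known as triangular elimination [2]. We verify directly that it preserves the facet in question.

THEOREM 5.1. *Every facet $f$ of $\mathrm{CUT}(K_{m,n})$ defines a face of $\mathrm{CUT}(K_{1,m,n})$ of codimension one or two. In the second case exactly two liftings of $f$ are facets, and $f$ is their average. For all sufficiently large $m$ and $n$, the second case occurs for a nontrivial facet.*

*Proof.* Let $A,B$ be the two sides, and let $L=L_A+L_B$ and $L'=L'_A+L'_B$ be nonzero elements of $\Lambda(f,A\cup B)$. All four parts are nonzero. For instance, $L_B=0$ would contradict (F1) applied to $x_bL$ with $b\in B$.

The bilinear form $L_AL'_B-L'_AL_B$ vanishes on $Z(f)$, so it is zero by (F1). Hence $L'$ is proportional to $L$, and $\dim\Lambda(f,A\cup B)\leqslant1$. The first two assertions follow from Propositions 2.1 and 2.2.

For the last assertion, let $K=K_{3,3}$ with sides $\{1,2,3\}$ and $\{4,5,6\}$. Its node set $T$ is an obstruction. Apply Proposition 3.2 to the single form $L=y_1+\dots+y_6$, and let $X$ and $f$ now denote the resulting set and function. By Proposition 4.2(i), every function in $Q(T\cup X)$ vanishing on $Z(f)$ is of the form

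$$g=\lambda f+\sum_{a\in X}\mu_ax_aL+g_0(y),\qquad g_0=0\text{ on }R_T .\tag{3}$$

Put $A=X\cup\{1,2,3\}$, and let $F$ be the set of pairs within $A$ that occur in $f$. Let $G$ be the graph on $T\cup X$ whose edges are the pairs in $F$ and all pairs between $A$ and $\{4,5,6\}$. We draw two conclusions from (3).

First, *$f$ is a facet of $\mathrm{CUT}(G)$.* Each $a\in X$ is adjacent to at most one of $1,2,3$, so $g\in Q(G)$ forces $\mu_a=0$. Then $g_0\in Q(K)$, and $g_0=0$ by Proposition 4.2(ii).

Second, *no nonzero $g\in Q(A)$ vanishes on $Z(f)$.* Choose $a\in X$ such that $x_ay_4$ occurs in $f$. The coefficients of $x_ay_5$ and $x_ay_4$ in (3) give $\mu_a=0$ and $\lambda=0$. The coefficients of $x_by_4$ then give $\mu_b=0$ for every $b\in X$. So $g$ is a function of $y_1,y_2,y_3$ alone. These variables take all eight sign patterns on $R_T$, whence $g=0$.

From now on write $x_i$ for $y_i$. For $e=ij\in F$, let $f_e$ be the coefficient of $x_ix_j$ in $f$, and let $\varepsilon_e$ be its sign. Introduce a new node $e$ with variable $s_e$, and replace the term $f_ex_ix_j$ by

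$$|f_e|\bigl(1-s_e(x_i-\varepsilon_ex_j)\bigr).$$

The minimum of this expression over $s_e$ is $f_ex_ix_j$. We obtain a nonnegative function $\tilde f\in Q(\tilde G)$, where $\tilde G$ is the complete bipartite graph with sides $A$ and $\{4,5,6\}\cup F$. Its roots are the roots of $f$, extended by $s_e=x_i$ when $x_i\ne\varepsilon_ex_j$ and by an arbitrary $s_e$ when $x_i=\varepsilon_ex_j$.

Let $\tilde g\in I_{\tilde G}(\tilde f)$. Write $\tilde g=g_1+\sum_es_em_e$, where $g_1$ does not involve the new variables and each $m_e$ is a linear form on $A$. Since $s_e$ is free when $x_i=\varepsilon_ex_j$, the function $(x_i+\varepsilon_ex_j)m_e\in Q(A)$ vanishes on $Z(f)$. By the second conclusion it is identically zero. Thus $m_e$ vanishes at every sign vector with $x_i=\varepsilon_ex_j$, and so $m_e=\nu_e(x_i-\varepsilon_ex_j)$ for some real $\nu_e$.

On the roots of $\tilde f$ we now have $s_em_e=\nu_e(1-\varepsilon_ex_ix_j)$. By the first conclusion,

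$$g_1+\sum_{e=ij\in F}\nu_e(1-\varepsilon_ex_ix_j)=\lambda f$$

for some $\lambda$. Comparing coefficients gives $\nu_e=-\lambda|f_e|$, and then $\tilde g=\lambda\tilde f$. So $\tilde f$ is a nontrivial facet of $\mathrm{CUT}(\tilde G)$, and $L$ vanishes on its roots.

By Theorem 4.1, $\tilde f$ remains a facet when nodes are added one at a time to either side, since the neighbourhood of each new node has a common neighbour. The form $L$ still vanishes on its roots. Hence, for all sufficiently large $m,n$, it is a nontrivial facet of $\mathrm{CUT}(K_{m,n})$ whose zero-lifting has codimension two in $\mathrm{CUT}(K_{1,m,n})$. ∎

## References

[1] D. Avis, H. Imai and T. Ito, *On the relationship between convex bodies related to correlation experiments with dichotomic observables*, J. Phys. A 39 (2006); arXiv:quant-ph/0605148.

[2] D. Avis, H. Imai and T. Ito, *Generating facets for the cut polytope of a graph by triangular elimination*, Math. Programming 112 (2008); arXiv:math/0601375.

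[3] F. Barahona and A. R. Mahjoub, *On the cut polytope*, Math. Programming 36 (1986), 157–173.

[4] C. De Simone, *The cut polytope and the Boolean quadric polytope*, Discrete Math. 79 (1990), 71–75.

[5] C. De Simone, *Lifting facets of the cut polytope*, Oper. Res. Lett. 9 (1990), 341–344.

[6] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, Berlin 1997.

[7] M. Dutour, *Infinite serie of extreme Delaunay polytopes*, European J. Combin. 26 (2005), 129–132.

[8] L. Escolà, J. Calsamiglia and A. Winter, *All tight correlation Bell inequalities have quantum violations*, arXiv:1908.06669.

[9] A. N. Isachenko, *On the structure of the quadratic Boolean problem polytope*, in: Combinatorics and Graph Theory, Banach Center Publ. 25, PWN, Warsaw 1989.

[10] M. Padberg, *The Boolean quadric polytope: some characteristics, facets and relatives*, Math. Programming 45 (1989), 139–172.
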